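\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Systems of Hamilton-Jacobi equations with slowly varying weights:
Hopf-Lax formula, well-posedness and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems of Hamilton-Jacobi equations coupled through the gradients are studied in
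any space dimension. The systems considered become scalar when they are multiplied
by weights that depend on the momentum. If the weights are $C^2$-close to the
coordinate vectors on a ball of momenta twice as large as the Lipschitz constant of
the datum, there is a unique generalized solution. It is global when the
Hamiltonians depend only on time and momentum. If they are also sufficiently
convex, the solution is the only common point of the Pareto fronts of finitely many
set-valued value functions, and it is given by a Hopf-Lax formula. Conversely, a
symmetrizable system $\partial_tZ+F(DZ)=0$, strictly hyperbolic in one direction,
has locally this form if and only if its smooth solutions almost contract a sup
norm near every affine solution. For such a system the condition on the weights
holds as soon as the gradient of the datum has small oscillation.
\end{abstract}

\section{Introduction}

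We study the Cauchy problem
\[
\partial_tZ+F(t,x,Z,DZ)=0\quad\text{in }(0,T)\times\RR^n,\qquad Z(0,\cdot)=g,
\tag{$P$}
\]
where $Z$ takes values in $\RR^d$ and each component of $F$ may depend on the whole
spatial Jacobian $DZ$. For $d=1$ and $F=F(DZ)$ the theory is complete. Lipschitz data
have a unique global viscosity solution, the sup distance between two solutions
does not increase \cite{CL}, and for convex $F$ there is the formula of Lax
\cite{Lax} and Hopf \cite{Hopf}. Viscosity methods extend to systems that are
coupled monotonically through $Z$ alone \cite{EL,IK}. When the coupling involves
the gradients the comparison principle is lost, and the problem may be ill posed,
as happens for non-cooperative differential games \cite{BS}.

Hamel and Visetti \cite{HV} treated vector-valued costs by letting the value
function take values in a complete lattice of sets. Visetti \cite{V} added a
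non-constant discount, extending the scalar result of Rinc\'on-Zapatero \cite{RZ}.
Both \cite{HV} and \cite{V} contain a Hopf-Lax formula, and a Hamilton-Jacobi
equation that consists of one scalar equation for each weight $\zeta$ in the dual
of the ordering cone. The unknown, however, is a set. This suggests two questions.
Can set optimization solve a true system such as $(P)$? For which systems does a
theory like the scalar one exist?

We make two changes in the approach of \cite{HV,V}: the weight depends on the
momentum, and $d$ ordering cones are used at the same time. Given weights
$\zeta_i(p)\in\RR^d$ and scalar Hamiltonians $H_i$, we consider the system
\begin{equation}
\label{system}
\zeta_i(p_i)\cdot\partial_tZ+H_i(t,x,Z,p_i)=0,\qquad p_i=DZ^{\top}\zeta_i(p_i),
\qquad i=1,\dots,d.
\end{equation}
We assume that on the unit ball the $\zeta_i$ are within $\theta\le1/10$ of the
coordinate vectors in $C^2$, that the $H_i$ are bounded in $C^2$ with respect to
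$p$ and Lipschitz in $(x,Z)$, and that $\Lip g\le1/2$. The results are the
following.
\begin{itemize}
\item If the $H_i$ depend only on $(t,p)$ and are sufficiently convex in $p$, then
  $d$ set-valued variational problems have Pareto fronts that meet in exactly one
  point $Z(t,x)$. This point solves $(P)$ and is given by a finite dimensional
  formula (Theorem~\ref{thm-HL}).
\item Without any convexity, $(P)$ has a unique solution in the sense of
  Definition~\ref{def-sol}, on a time interval that depends only on the Lipschitz
  constant of the $H_i$ in $(x,Z)$. If the $H_i$ depend only on $(t,p)$, the
  solution is global and sup distances grow at most by the factor
  $(1+\theta)/(1-4\theta)$ (Theorem~\ref{thm-WP}).
\item The form \eqref{system} is necessary. Let $F=F(DZ)$ be smooth,
  symmetrizable and strictly hyperbolic in one direction. Smooth solutions near
  every affine one satisfy a sup norm estimate with constant tending to $1$ if and
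  only if the system has locally the form \eqref{system}. In that case all
  Lipschitz data whose gradient has small oscillation have global solutions
  (Theorem~\ref{thm-converse}).
\end{itemize}

For $n=1$, the derivative of \eqref{system} with $H_i=H_i(p)$ is a system of
conservation laws whose Riemann invariants $p_i$ are constant on hyperplanes. These
are the systems of Temple \cite{Temple}. Their well-posedness is studied in
\cite{Serre,Heibig,BG,Bianchini,BMV} by one-dimensional methods, and their
projective geometry in \cite{AF}. The class \eqref{system} is modelled on Temple's,
and our interest lies in the case $n\ge2$ and in the converse. We know of no earlier
theory of global solutions for these systems when $n\geq2$.

Several tools are borrowed. The doubling of variables comes from \cite{CL} and the
splitting of a Hamiltonian from \cite{Souganidis}. The fronts are related to the
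solutions of the multi-time equations of Lions and Rochet \cite{LR}. The converse
begins with a theorem of Brenner \cite{Brenner}, applied by linearization as in
Rauch \cite{Rauch}; see also \cite{Dafermos} for conservation laws with commuting
Jacobians. It continues with a resonance of the type studied in \cite{MR}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of $\RR^n$ and for the corresponding
matrix norm. The closed ball of radius $\rho$ about $0\in\RR^n$ is $B_\rho$, and
$B=B_1$. The space $\RR^d$ has the basis $e_1,\dots,e_d$ and the norm
$\|z\|=\max_i|z_i|$. For $M\in\RR^{d\times n}$ we set
$\|M\|=\max_{|a|=1}\|Ma\|$. The Lipschitz constant $\Lip g$ and the sup norm
$\|g\|_\infty$ of $g:\RR^n\to\RR^d$ refer to these norms.

We need little from set optimization; see \cite{Survey} for an account. If
$C\subseteq\RR^d$ is a closed convex cone with nonempty interior, the family
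\[
\F(\RR^d,C)=\{A\subseteq\RR^d\mid A=\cl(A+C)\},
\]
ordered by $\supseteq$, is a complete lattice. Its infimum is the closure of the
union and its supremum is the intersection. The boundary $\partial A$ of
$A\in\F(\RR^d,C)$ is its (weak) \emph{Pareto front}. Since
$A+\inter C\subseteq\inter A$,
\begin{equation}
\label{front}
z,z'\in\partial A\quad\Longrightarrow\quad z-z'\notin\inter C.
\end{equation}

The following implicit function lemma will be used to intersect fronts.

\begin{lemma}
\label{lmm-implicit}
Let $\Phi:[0,T]\times\RR^n\times\RR^d\to\RR^d$ satisfy, for every $i$,
\begin{equation}
\label{almostid}
|\Phi_i(t,x,z)-\Phi_i(t',x',z')-(z_i-z_i')|\le\tfrac1{10}\|z-z'\|+|x-x'|+K|t-t'|.
\end{equation}
Then $\Phi(t,x,\cdot)$ has exactly one zero $Y(t,x)$, and
\begin{equation}
\label{LipY}
\|Y(t,x)-Y(t',x')\|\le2|x-x'|+2K|t-t'|.
\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto z-\Phi(t,x,z)$ is a contraction. Inequality \eqref{LipY} follows
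from \eqref{almostid} written at two zeros.
\end{proof}

\section{Systems with momentum-dependent weights}

Until Section~\ref{sec-converse} the following hypotheses are in force, for
$i=1,\dots,d$.
\begin{itemize}
\item[(h1)] $\zeta_i\in C^2(B;\RR^d)$, and there are $0\le\theta'\le\theta\le1/10$
  such that for $p\in B$ and $z\in\RR^d$
  \[
  |\zeta_i(p)\cdot z-z_i|\le\theta\|z\|,\quad
  |\nabla_p(\zeta_i(p)\cdot z)|\le\theta\|z\|,\quad
  |\nabla^2_p(\zeta_i(p)\cdot z)|\le\theta'\|z\|.
  \]
\item[(h2)] $H_i$, $\nabla_pH_i$ and $\nabla_p^2H_i$ are continuous on
  $[0,T]\times\RR^n\times\RR^d\times B$ and bounded by $K>0$. There is $L\ge0$
  such that
  \[
  |H_i(t,x,z,p)-H_i(t,x',z',p)|\le L(|x-x'|+\|z-z'\|).
  \]
\end{itemize}
When $L=0$ we write $H_i(t,p)$. The radius of $B$ is only a normalization:
dividing $Z$ by $R$ replaces $\zeta_i(p)$ and $H_i(t,x,z,p)$ by $\zeta_i(Rp)$ and
$H_i(t,x,Rz,Rp)/R$.

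Let $\|M\|\le3/4$. By (h1) the map $p\mapsto M^\top\zeta_i(p)$ is a
$\theta$-contraction of $B$ into itself. We call $p_i(M)$ its fixed point. The
matrix with rows $\zeta_i(p_i(M))$ is within $\theta$ of the identity, so the
equations
\begin{equation}
\label{defF}
\zeta_i(p_i(M))\cdot F(t,x,z,M)=H_i(t,x,z,p_i(M)),\qquad i=1,\dots,d,
\end{equation}
define $F$, and $\|F\|\le K/(1-\theta)$. With this $F$, the system in $(P)$ is
\eqref{system}.

\begin{example}
\label{example}
Let $d=2$, $\zeta_1(p)=(1,\theta|p|^2/2)$ and $\zeta_2(p)=(\theta|p|^2/2,1)$. For
Hamiltonians $H_i(p)$ the system reads
\[
\begin{aligned}
\partial_tZ_1+\alpha\,\partial_tZ_2+H_1(\nabla Z_1+\alpha\nabla Z_2)&=0,&\qquad
\alpha&=\tfrac\theta2|\nabla Z_1+\alpha\nabla Z_2|^2,\\
\beta\,\partial_tZ_1+\partial_tZ_2+H_2(\beta\nabla Z_1+\nabla Z_2)&=0,&
\beta&=\tfrac\theta2|\beta\nabla Z_1+\nabla Z_2|^2,
\end{aligned}
\]
where $\alpha$ and $\beta$ are the roots in $[0,\theta/2]$.
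\end{example}

A matrix $R(t)$ of non-constant discount rates fits into this form. Indeed, adding
$\zeta_i(p)\cdot R(t)z$ to each $H_i$ adds $R(t)z$ to $F$; one truncates for large
$\|z\|$ to satisfy (h2).

Solutions are defined through a maximum principle for their scalarizations.

\begin{definition}
\label{def-sol}
Let $Z:[0,T]\times\RR^n\to\RR^d$ be Lipschitz, with $\Lip Z(t,\cdot)\le2$ for all
$t$. For $p\in B$ set
\[
u_i^p(t,x)=\zeta_i(p)\cdot Z(t,x)-p\cdot x .
\]
We call $Z$ a \emph{scalarized solution} if there is $S>0$ such that, for all $i$,
$p\in B$, $x\in\RR^n$ and $0\le s<t\le T$,
\begin{align}
u_i^p(t,x)+\int_s^tH_i(r,x,Z(t,x),p)\,dr
  &\le\max_{|y-x|\le S(t-s)}u_i^p(s,y)+SL(t-s)^2,\label{upper}\\
u_i^p(t,x)+\int_s^tH_i(r,x,Z(t,x),p)\,dr
  &\ge\min_{|y-x|\le S(t-s)}u_i^p(s,y)-SL(t-s)^2.\label{lower}
\end{align}
\end{definition}

The inequalities remain true if $S$ is increased. The next lemma relates the
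definition to the usual ones.

\begin{lemma}
\label{lmm-consistent}
\begin{itemize}
\item[(i)] Let $Z$ be a scalarized solution, $0<t<T$ and $p\in B$. If $(\tau,p)$
  belongs to the superdifferential of $\zeta_i(p)\cdot Z$ at $(t,x)$, then
  $\tau+H_i(t,x,Z(t,x),p)\le0$. The opposite inequality holds for the
  subdifferential. In particular, \eqref{system} holds wherever $Z$ is
  differentiable and $\|DZ\|\le3/4$.
\item[(ii)] A $C^1$ solution of \eqref{system} with $\|DZ\|\le3/4$ is a scalarized
  solution.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The maximum in \eqref{upper} is at most $u_i^p(t,x)-\tau(t-s)+o(t-s)$. We
divide by $t-s$ and let $s\to t$. The subdifferential is treated with
\eqref{lower}. At a point of differentiability we take $p=p_i(DZ)$.

(ii) Write $u=u_i^p$ and $p_i=p_i(DZ)$. Both $\nabla u=DZ^\top\zeta_i(p)-p$ and
$\partial_tu+H_i=H_i-\zeta_i(p)\cdot F$ vanish for $p=p_i$. By (h1) and (h2),
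\[
|\nabla u|\ge(1-\theta)|p-p_i|,\qquad
|\partial_tu+H_i(t,x,Z,p)|\le\frac{K|p-p_i|}{1-\theta}\le2K|\nabla u|.
\]
Fix $(t,x)$ and $s<t$. For $s\le r\le t$ let
$m(r)=\max_{|y-x|\le2K(t-r)}u(r,y)$, which is a Lipschitz function. Moving a
maximizer $y$ by the distance $2Kh$ in the direction of $\nabla u(r,y)$, we find
\[
m(r-h)\ge m(r)+h(2K|\nabla u|-\partial_tu)+o(h)\ge m(r)+hH_i(r,y,Z(r,y),p)+o(h).
\]
Hence $m'(r)\le-H_i(r,x,Z(t,x),p)+6KL(t-s)$ for a.e.\ $r$. Integration gives
\eqref{upper} with $S=6K$. The proof of \eqref{lower} is symmetric.
\end{proof}

Thus, if $\zeta_i\equiv e_i$ and $L=0$, the components of a scalarized solution
with $\|DZ\|\le3/4$ are the viscosity solutions of $d$ separate equations.

\section{A substitute for the comparison principle}

The expression $\zeta_i(p)\cdot z-p\cdot x$ need not be convex in $p$. The
following lemma shows that this does no harm when $(x,z)$ is an increment along a
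Lipschitz graph.

\begin{lemma}
\label{lmm-min}
Let $0<\rho\le1$, and let $\psi\in C^2(B)$ satisfy $\nabla^2\psi\ge aI$ and
$|\nabla\psi|\le b$. Let $\|z\|\le2|x|+c$ with $c\ge0$, and suppose that
$\sigma:=a-3\theta'(b+c)>0$. Then
\[
f(p)=\zeta_i(p)\cdot z-p\cdot x+\psi(p)
\]
has exactly one minimizer $p_0$ on $B_\rho$, and any zero of $\nabla f$ in $B_\rho$
equals $p_0$. Moreover, for all $x'\in\RR^n$ and $z'\in\RR^d$,
\begin{equation}
\label{perturb}
\min_{p\in B_\rho}\big[f(p)+\zeta_i(p)\cdot z'-p\cdot x'\big]\ge
f(p_0)+\zeta_i(p_0)\cdot z'-p_0\cdot x'-\frac{(\theta\|z'\|+|x'|)^2}{2\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_0\in B_\rho$ be a minimizer or a zero of $\nabla f$. There is $\mu\ge0$ with
$\nabla f(p_0)+\mu p_0=0$ and $\mu(\rho-|p_0|)=0$. The first equation gives
$|x|\le\theta\|z\|+b+\mu$. Together with $\|z\|\le2|x|+c$, this yields
$\|z\|\le3(b+c+\mu)$.

The Hessian of $\hat f(p)=f(p)+\mu(|p|^2-\rho^2)/2$ is therefore at least
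$(a+\mu-\theta'\|z\|)I\ge\sigma I$. We have $\nabla\hat f(p_0)=0$,
$\hat f(p_0)=f(p_0)$ and $\hat f\le f$ on $B_\rho$. So
\[
f(p)\ge f(p_0)+\tfrac\sigma2|p-p_0|^2\qquad\text{on }B_\rho .
\]
This proves the first assertions. It also gives \eqref{perturb}, because
$p\mapsto\zeta_i(p)\cdot z'-p\cdot x'$ is Lipschitz with constant
$\theta\|z'\|+|x'|$.
\end{proof}

Two solutions can now be compared by doubling the variables, with a penalization
adapted to the weights.

\begin{lemma}
\label{lmm-doubling}
Let $Z$ and $\tilde Z$ be scalarized solutions for the same weights and for
Hamiltonians $H_i$ and $\tilde H_i$. Suppose that
$\omega=\sup_{t,x}\|Z-\tilde Z\|<\infty$. Fix $i$, $0<\rho\le1$ and
$\varepsilon>5\theta\omega$, and set
\[
\Theta(t,x,y)=\min_{p\in B_\rho}\Big[\zeta_i(p)\cdot\big(Z(t,x)-\tilde Z(t,y)\big)
-p\cdot(x-y)+\tfrac\varepsilon2|p|^2\Big].
\]
Let $A\in\RR$ and $\Gamma\ge0$ be such that $\Theta(0,\cdot,\cdot)\le A$ and
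\[
|H_i(t,x,Z(t,x),p)-\tilde H_i(t,y,\tilde Z(t,y),p)|\le\Gamma
\]
whenever $p\in B$ and $\Theta(t,x,y)>A$. Then $\Theta(t,x,y)\le A+\Gamma t$
everywhere.
\end{lemma}

\begin{proof}
Choose $S$ valid for both solutions. They are Lipschitz in time, so $\Theta$ is
bounded above. If the conclusion fails, there are $\gamma>\Gamma$ and
$0<\gamma'<(\gamma-\Gamma)/(2S)$ such that
\[
\Psi=\Theta-\gamma t-\gamma'(|x|+|y|)
\]
attains a maximum larger than $A$. At a maximum point $(t,x,y)$ we have $t>0$ and
$\Theta>A$.

Lemma~\ref{lmm-min} applies to the minimum that defines $\Theta(t,x,y)$, with
$a=b=\varepsilon$ and $c=\omega$. Indeed
$\sigma\ge\frac7{10}\varepsilon-3\theta\omega>0$. Let $p$ be the minimizer. For
small $h>0$, \eqref{upper} and \eqref{lower} provide points $x_h$ and $y_h$ with
$|x_h-x|\le Sh$, $|y_h-y|\le Sh$ and
\[
\begin{aligned}
u_i^p(t-h,x_h)&\ge u_i^p(t,x)+hH_i(t,x,Z(t,x),p)+o(h),\\
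\tilde u_i^p(t-h,y_h)&\le\tilde u_i^p(t,y)+h\tilde H_i(t,y,\tilde Z(t,y),p)+o(h).
\end{aligned}
\]
From $(t,x,y)$ to $(t-h,x_h,y_h)$, the increments of $x-y$ and of $Z-\tilde Z$ are
$O(h)$. Subtracting the two inequalities and using \eqref{perturb}, we obtain
\[
\Theta(t-h,x_h,y_h)\ge\Theta(t,x,y)-\Gamma h+o(h).
\]
So $\Psi$ increases by at least $(\gamma-\Gamma-2S\gamma')h+o(h)$. This
contradicts maximality.
\end{proof}

The right measure of the slope of a solution is the following. For $0<\rho\le1$,
let $\D_\rho$ be the set of $g:\RR^n\to\RR^d$ such that
\[
\min_{p\in B_\rho}\big[\zeta_i(p)\cdot(g(x)-g(y))-p\cdot(x-y)\big]\le0
\qquad\text{for all }i,\ x,\ y.
\]
We have
\begin{equation}
\label{Drho}
\Lip g\le\frac{\rho}{1+\theta}\quad\Longrightarrow\quad g\in\D_\rho
\quad\Longrightarrow\quad\Lip g\le\frac{\rho}{1-\theta}.
\end{equation}
For the first implication take $p=\rho(x-y)/|x-y|$. For the second, note that
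$g_i(x)-g_i(y)\le\rho|x-y|+\theta\|g(x)-g(y)\|$, and exchange $x$ and $y$. In
particular $\Lip g\le3/4$ if $g\in\D_\rho$ with $\rho\le2/3$.

\begin{proposition}
\label{prp-stability}
Let $Z$ and $\tilde Z$ be scalarized solutions with data $g$ and $\tilde g$, for
the same weights and for Hamiltonians $H_i$ and $\tilde H_i$ satisfying (h2).
\begin{itemize}
\item[(i)] If $L=0$ and $g\in\D_\rho$, then $Z(t,\cdot)\in\D_\rho$ for all $t$.
\item[(ii)] If $\Lip Z(t,\cdot)\le3/4$ for all $t$ and $LT\le1/100$, then
  \begin{equation}
  \label{stability}
  \sup_{t,x}\|Z-\tilde Z\|\le
  \frac{(1+\theta)\|g-\tilde g\|_\infty+T\eta}{1-4\theta-14LT},\qquad
  \eta=\max_i\sup|H_i-\tilde H_i|.
  \end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lmm-doubling} with $\tilde Z=Z$, $A=\varepsilon/2$ and
$\Gamma=0$, and let $\varepsilon\to0$.

(ii) We may assume that $\omega_0=\|g-\tilde g\|_\infty$ is finite; then $\omega$
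is finite too. Take $\rho=1$. Testing the minimum with a unit vector $p$ such that
$p\cdot(x-y)=|x-y|$, and using $\frac34(1+\theta)\le\frac56$, we get
\[
\Theta(t,x,y)\le(1+\theta)\|Z(t,\cdot)-\tilde Z(t,\cdot)\|_\infty
+\tfrac\varepsilon2-\tfrac16|x-y|.
\]
So we can take $A=(1+\theta)\omega_0+\varepsilon/2$. Where $\Theta>A$ we have
$|x-y|\le7\omega$ and $\|Z(t,x)-\tilde Z(t,y)\|\le7\omega$. So we can take
$\Gamma=\eta+14L\omega$. Lemma~\ref{lmm-doubling} gives
\[
Z_i(t,x)-\tilde Z_i(t,x)-\theta\omega\le\Theta(t,x,x)\le A+\Gamma T.
\]
The same estimates hold with $Z$ and $\tilde Z$ exchanged, since they use the bound
$3/4$ for only one of the two functions. Hence $(1-\theta)\omega\le A+\Gamma T$.
Letting $\varepsilon\downarrow5\theta\omega$ we obtain \eqref{stability}.
\end{proof}

\section{Hopf-Lax formula}

In this section we also assume:
\begin{itemize}
\item[(h3)] $L=0$, and $\nabla_p^2H_i(t,p)\ge\lambda I$ for all $i,t,p$, where
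  $\lambda':=\lambda-9\theta'K>0$.
\end{itemize}

To each $i$ we attach an ordering cone and a set-valued Lagrangian:
\[
\begin{aligned}
C_i&=\{z\in\RR^d\mid\zeta_i(p)\cdot z\ge0\ \text{ for all }p\in B\},\\
\mathcal L_i(s,v)&=\{z\in\RR^d\mid\zeta_i(p)\cdot z\ge p\cdot v-H_i(s,p)\
\text{ for all }p\in B\}.
\end{aligned}
\]
By (h1),
\begin{equation}
\label{intC}
z_i>\theta\|z\|\quad\Longrightarrow\quad z\in\inter C_i .
\end{equation}
The set $\mathcal L_i(s,v)$ is a supremum of half-spaces in $\F(\RR^d,C_i)$ and
plays the role of the conjugate of $H_i$. For $t>0$ the $i$-th value function is
defined as in \cite{HV,V}, but with an initial cost:
\[
U_i(t,x)=\inf\Big\{g(y(0))+\int_0^t\mathcal L_i(s,\dot y(s))\,ds\ \Big|\
y\in W^{1,1}([0,t];\RR^n),\ y(t)=x\Big\}.
\]
The infimum is taken in $\F(\RR^d,C_i)$. The integral is Aumann's, that is, the set
of integrals of integrable selections.

For points $P=(t,x,z)$ and $P'$ of $[0,T]\times\RR^n\times\RR^d$ we set
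\[
\Lambda_i^p(P)=\zeta_i(p)\cdot z-p\cdot x+\int_0^tH_i(s,p)\,ds,\qquad
m_i(P,P')=\min_{p\in B}\big[\Lambda_i^p(P)-\Lambda_i^p(P')\big].
\]
Suppose that $P$ and $P'$ lie on the graph of a function satisfying \eqref{LipY},
at times $t>t'$. Then Lemma~\ref{lmm-min} applies to this minimum, with
\begin{equation}
\label{chord}
a=\lambda(t-t'),\quad b=K(t-t'),\quad c=2K(t-t'),\quad\sigma=\lambda'(t-t').
\end{equation}

The following lemma constructs the arcs that replace the straight lines of the
classical formula.

\begin{lemma}
\label{lmm-arcs}
Let $Y$ satisfy \eqref{LipY}, and fix $i$, $p\in B$ and $(t,x)$. For each
$s\in[0,t]$ there is exactly one $\xi(s)\in\RR^n$ such that
$Q(s)=(s,\xi(s),Y(s,\xi(s)))$ satisfies
\[
\nabla_p\Lambda_i^p(Q(s))=\nabla_p\Lambda_i^p(t,x,Y(t,x)).
\]
The arc $\xi$ is $2K$-Lipschitz, $\xi(t)=x$, and
\begin{equation}
\label{arcmin}
m_i(Q(s'),Q(s))=\Lambda_i^p(Q(s'))-\Lambda_i^p(Q(s))\qquad\text{for }s<s'.
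\end{equation}
\end{lemma}

\begin{proof}
The equation for $\xi(s)$ has the form
\[
\xi=\nabla_p\big(\zeta_i(p)\cdot Y(s,\xi)\big)+\int_0^s\nabla_pH_i(r,p)\,dr
+\text{const}.
\]
Its right-hand side is a $2\theta$-contraction in $\xi$. Subtracting the equations
at two times gives
$(1-2\theta)|\xi(s')-\xi(s)|\le(1+2\theta)K|s'-s|$. Finally, the gradient of
$q\mapsto\Lambda_i^q(Q(s'))-\Lambda_i^q(Q(s))$ vanishes at $p$. By
Lemma~\ref{lmm-min} and \eqref{chord}, $p$ is its minimizer.
\end{proof}

\begin{theorem}
\label{thm-HL}
Assume (h1)--(h3) and $\Lip g\le3/4$. For every $(t,x)$ there is exactly one
$Z(t,x)\in\RR^d$ such that, for $i=1,\dots,d$,
\begin{equation}
\label{HL}
\max_{y\in\RR^n}\ \min_{p\in B}\Big[\zeta_i(p)\cdot\big(Z(t,x)-g(y)\big)
-p\cdot(x-y)+\int_0^tH_i(s,p)\,ds\Big]=0 .
\end{equation}
The function $Z$ satisfies \eqref{LipY}, and it is a scalarized solution with datum
$g$ and $S=2K$. For $t>0$,
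\begin{equation}
\label{fronts}
\partial U_1(t,x)\cap\dots\cap\partial U_d(t,x)=\{Z(t,x)\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: construction of $Z$.} Set
\[
\Phi_i(P)=\sup_{y\in\RR^n}m_i\big(P,(0,y,g(y))\big).
\]
Testing with a unit vector $p$ such that $p\cdot(x-y)=|x-y|$ gives
\[
m_i\big((t,x,z),(0,y,g(y))\big)\le(1+\theta)\|z-g(x)\|+Kt-\tfrac16|x-y|.
\]
So the supremum is attained, and $\Phi_i(0,x,g(x))=0$. Since
$m_i(P,P'')\ge m_i(P,P')+m_i(P',P'')$, we have
\begin{equation}
\label{super}
\Phi_i(P)-\Phi_i(P')\ge m_i(P,P')\qquad\text{for all }P,P'.
\end{equation}
This implies \eqref{almostid}. By Lemma~\ref{lmm-implicit}, \eqref{HL} has a unique
solution $Z$, which satisfies \eqref{LipY} and $Z(0,\cdot)=g$. Write
$P(t,x)=(t,x,Z(t,x))$. By \eqref{super},
\begin{equation}
\label{achronal}
m_i\big(P(t,x),P(s,y)\big)\le0\qquad\text{for all }(t,x),\ (s,y).
\end{equation}

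\emph{Step 2: the upper inequality.} Given $i$, $p$ and $(t,x)$, apply
Lemma~\ref{lmm-arcs} with $Y=Z$. By \eqref{arcmin} and \eqref{achronal},
$\Lambda_i^p(P(t,x))\le\Lambda_i^p(P(s,\xi(s)))$ for $s<t$. This gives
\eqref{upper} with $S=2K$.

\emph{Step 3: the optimal momentum.} Fix $i$ and $(t,x)$ with $t>0$. Let $y$ attain
the maximum in \eqref{HL}, and let $p$ be the corresponding minimizer. By
\eqref{achronal} and \eqref{perturb}, for $h>0$,
\[
0\ge m_i\big(P(t,x),P(0,y+hp)\big)\ge
h|p|^2-\zeta_i(p)\cdot\big(g(y+hp)-g(y)\big)+O(h^2).
\]
Hence $|p|\le\frac34(1+\theta)<1$. The minimum is therefore interior, and its value
is zero:
\begin{equation}
\label{envelope}
\Lambda_i^p(P(t,x))=\Lambda_i^p(P(0,y)),\qquad
\nabla_p\Lambda_i^p(P(t,x))=\nabla_p\Lambda_i^p(P(0,y)).
\end{equation}

\emph{Step 4: the lower inequality.} Replace $\Phi_i$ by
$\Lambda_i^p-\Lambda_i^p(P(t,x))$ and keep the components $\Phi_j$ with $j\ne i$.
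The new map satisfies \eqref{almostid}, so its zeros form the graph of a function
$Y$ satisfying \eqref{LipY}. By \eqref{envelope} this graph contains $P(t,x)$ and
$P(0,y)$.

Let $Q(s)$ be given by Lemma~\ref{lmm-arcs} for this $Y$. Then $Q(t)=P(t,x)$. By
\eqref{envelope} and the uniqueness in that lemma, $Q(0)=P(0,y)$. Since
$\Lambda_i^p$ is constant on the graph of $Y$, \eqref{arcmin} becomes
\begin{equation}
\label{ray}
m_i(Q(s'),Q(s))=0\qquad\text{for }0\le s<s'\le t.
\end{equation}
By \eqref{super}, $\Phi_i(Q(s))$ is nondecreasing. It vanishes at $s=0$ and at
$s=t$, so it vanishes identically. The other $\Phi_j$ vanish at $Q(s)$ by
construction. Thus the arc lies on the graph of $Z$, that is, $Q(s)=P(s,\xi(s))$.

Now \eqref{ray} says that $s\mapsto\Lambda_i^q(P(s,\xi(s)))$ is nondecreasing for
every $q\in B$. This gives \eqref{lower} with $S=2K$.

\emph{Step 5: the fronts.} Let $z(s)=Z(s,\xi(s))$. Differentiating the monotone
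functions of Step 4 at the points where $\xi$ and $z$ are differentiable, we get
$\dot z(s)\in\mathcal L_i(s,\dot\xi(s))$. Hence $Z(t,x)\in U_i(t,x)$.

Integrating the inequalities that define $\mathcal L_i$ along an arbitrary arc
shows that $U_i(t,x)\subseteq\{z\mid\Phi_i(t,x,z)\ge0\}$. By \eqref{almostid} this
set does not contain $Z(t,x)-he_i$ for any $h>0$. So
$Z(t,x)\in\partial U_i(t,x)$ for each $i$.

Finally, let $z$ and $z'$ lie on all the fronts. By \eqref{front} and \eqref{intC},
$|z_i-z_i'|\le\theta\|z-z'\|$ for all $i$. Therefore $z=z'$.
\end{proof}

For $d=1$ and $\zeta_1\equiv1$, equation \eqref{HL} is the classical Hopf-Lax
formula for a time-dependent Hamiltonian. Two familiar properties of that formula
survive. The first is Bellman's principle: at an intermediate time the $d$ sets may
be discarded, and only the common point of their fronts kept. The second is a
regularizing effect.

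\begin{corollary}
Assume (h1)--(h3) and $\Lip g\le1/2$, and let $Z$ be given by \eqref{HL}.
\begin{itemize}
\item[(i)] For $0<s<t$, \eqref{HL} remains true with $g$ replaced by $Z(s,\cdot)$
  and $\int_0^t$ by $\int_s^t$.
\item[(ii)] If $\theta<1/(2d)$, then $DZ(t,\cdot)\in BV_{\rm loc}(\RR^n)$ for every
  $t>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By \eqref{Drho} and Proposition~\ref{prp-stability}(i),
$\Lip Z(s,\cdot)\le3/4$ for all $s$. The formula started at time $s$ thus gives a
scalarized solution. It equals $Z$ by \eqref{stability}.

(ii) Take $y$ and $p$ as in Step 3. For $k\in\RR^n$ we have
$m_i(P(t,x+k),P(0,y))\le0$. By \eqref{perturb},
\[
\zeta_i(p)\cdot\big(Z(t,x+k)-Z(t,x)\big)\le p\cdot k+\frac{|k|^2}{\lambda't}.
\]
Adding the same inequality for $-k$, we see that
$E(x)=Z(t,x+k)+Z(t,x-k)-2Z(t,x)$ satisfies
$E_i\le\theta\|E\|+2|k|^2/(\lambda't)$. For a smooth cutoff $\chi\ge0$ we have
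$\int\chi E_i=O(|k|^2)$. Since $|E_i|=2E_i^+-E_i$,
\[
\int\chi\|E\|\le\sum_i\int\chi|E_i|\le2d\theta\int\chi\|E\|+O(|k|^2).
\]
So $\int\chi\|E\|=O(|k|^2)$, and the pure second derivative of $Z(t,\cdot)$ in any
direction is a Radon measure. By polarization the mixed ones are too.
\end{proof}

\section{The Hamilton-Jacobi system without convexity}

Hypothesis (h3) is now dropped. The solution is obtained by iterating the Hopf-Lax
formula. This is possible because $\D_\rho$ does not depend on the Hamiltonians.

\begin{lemma}
\label{lmm-splitting}
Let $L=0$ and $g\in\D_\rho$ with $\rho\le2/3$, and put $S_0=82K$. There is a
scalarized solution with datum $g$ and $S=S_0$. It is $S_0$-Lipschitz in time and
stays in $\D_\rho$.
\end{lemma}

\begin{proof}
Write $H_i=H_i^++H^-$, where $H^-(p)=-10K|p|^2$. The $H_i^+$ satisfy (h2) with the
constant $21K$. They satisfy (h3) with $\lambda=19K$, because
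$19>\frac9{10}\cdot21$. So Theorem~\ref{thm-HL} applies to them.

The change $Z\mapsto-Z$ turns scalarized solutions for $\zeta_i(-p)$ and
$-H_i(t,-p)$ into scalarized solutions for $\zeta_i(p)$ and $H_i(t,p)$. The
Hamiltonian $10K|p|^2$ satisfies (h2) with the constant $20K$, and (h3) with
$\lambda=20K$. Hence Theorem~\ref{thm-HL} also solves the system in which every
Hamiltonian is $H^-$.

Let $h=T/N$, $t_k=kh$ and $g^0=g$. Given $g^k\in\D_\rho$, solve the system with the
$H_i^+$ on $[t_k,t_{k+1}]$. Use the result as datum for the system with $H^-$ on
the same interval, and call the outcome $g^{k+1}$. By
Proposition~\ref{prp-stability}(i) both steps preserve $\D_\rho$. So all data have
Lipschitz constant at most $3/4$, and the construction can be continued.

By \eqref{LipY}, $\|g^{k+1}-g^k\|_\infty\le S_0h$. Fix $i$ and $p$, and put
$u^k(x)=\zeta_i(p)\cdot g^k(x)-p\cdot x$. Composing \eqref{upper} and \eqref{lower}
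for the two steps gives
\begin{equation}
\label{onestep}
\min_{|y-x|\le S_0h}u^k(y)\le u^{k+1}(x)+\int_{t_k}^{t_{k+1}}H_i(r,p)\,dr
\le\max_{|y-x|\le S_0h}u^k(y).
\end{equation}
By iteration, \eqref{upper} and \eqref{lower} hold between any two grid times.
Interpolate the $g^k$ linearly in time. By the Arzel\`a-Ascoli theorem a
subsequence converges locally uniformly as $N\to\infty$, and all the stated
properties pass to the limit.
\end{proof}

\begin{theorem}
\label{thm-WP}
Assume (h1), (h2) and $LT\le1/100$; thus $T$ is arbitrary if $L=0$. For every $g$
with $\Lip g\le1/2$, problem $(P)$ has exactly one scalarized solution $Z$. It
satisfies $\Lip Z(t,\cdot)\le3/4$ and solves \eqref{system} almost everywhere. It
coincides with any $C^1$ solution that has the same datum and $\|DZ\|\le3/4$. For
two such data,
\begin{equation}
\label{contraction}
\|Z(t,\cdot)-\tilde Z(t,\cdot)\|_\infty\le
\frac{1+\theta}{1-4\theta-14LT}\,\|g-\tilde g\|_\infty,\qquad0\le t\le T.
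\end{equation}
\end{theorem}

\begin{proof}
It is enough to construct a scalarized solution with $\Lip Z(t,\cdot)\le3/4$. The
rest then follows from Proposition~\ref{prp-stability}(ii) and
Lemma~\ref{lmm-consistent}.

Let $h=T/N$, $t_k=kh$ and $\rho_k=\frac{11}{20}+4Lt_k$, so that $\rho_k\le2/3$. By
\eqref{Drho}, $g^0=g$ belongs to $\D_{\rho_0}$. Suppose that $g^k\in\D_{\rho_k}$.
For each $x$, solve on $[t_k,t_{k+1}]$ the system with the frozen Hamiltonians
$H_i(\cdot,x,g^k(x),\cdot)$ and datum $g^k$, by Lemma~\ref{lmm-splitting}. Let
$W^x\in\D_{\rho_k}$ be the solution at time $t_{k+1}$, and define
\[
g^{k+1}(x)=W^x(x).
\]
Then $\|g^{k+1}-g^k\|_\infty\le S_0h$.

We claim that $g^{k+1}\in\D_{\rho_{k+1}}$. Let $x\ne y$. The Hamiltonians frozen at
$x$ and at $y$ differ by at most $\frac74L|x-y|$. By \eqref{stability},
$\|W^x-W^y\|_\infty\le3hL|x-y|$. Given $i$, choose $p\in B_{\rho_k}$ with
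\[
\zeta_i(p)\cdot(W^x(x)-W^x(y))\le p\cdot(x-y),
\]
and put $q=p+4hL(x-y)/|x-y|\in B_{\rho_{k+1}}$. Since $\Lip W^x\le3/4$,
\[
\zeta_i(q)\cdot\big(g^{k+1}(x)-g^{k+1}(y)\big)-q\cdot(x-y)
\le\big(3\theta+3(1+\theta)-4\big)hL|x-y|\le0.
\]
This proves the claim.

Inequality \eqref{onestep} holds with $H_i(r,x,g^k(x),p)$ in the integral. We
iterate it backwards from $(t,x)$, where $t=t_l$, to an earlier grid time $s$. Each
point $x'$ met on the way, at a step $k$, satisfies
\[
|x'-x|\le S_0(t-s),\qquad\|g^k(x')-g^l(x)\|\le2S_0(t-s).
\]
Replacing all frozen arguments by $(x,g^l(x))$ therefore costs at most
$3S_0L(t-s)^2$. So \eqref{upper} and \eqref{lower} hold at grid times with
$S=3S_0$. We pass to the limit as in Lemma~\ref{lmm-splitting}.
\end{proof}

\section{The converse}
\label{sec-converse}

We now start from an arbitrary system
\begin{equation}
\label{general}
\partial_tZ+F(DZ)=0,\qquad F\in C^\infty(\Omega;\RR^d),\quad
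\Omega\subseteq\RR^{d\times n}\text{ open}.
\end{equation}
For $\nu\in\RR^n$ define the $d\times d$ matrix $A(M,\nu)$ by
$A(M,\nu)z=DF(M)[z\otimes\nu]$. Let $A_1(M),\dots,A_n(M)$ correspond to the
coordinate directions. The only hypothesis of this section is the following.
\begin{itemize}
\item[(h4)] There is a smooth symmetric positive definite matrix $\Sigma(M)$ such
  that all the $\Sigma(M)A(M,\nu)$ are symmetric. For each $M\in\Omega$ there is
  $\nu$ such that $A(M,\nu)$ has simple eigenvalues.
\end{itemize}

A solution on a strip $[0,T]\times\RR^n$ is called \emph{smooth} if $DZ$ takes
values in a compact subset of $\Omega$ and has bounded derivatives of all orders.

\begin{definition}
The system is \emph{almost contractive} at $M_0\in\Omega$ if there is a norm
$\|\cdot\|_*$ on $\RR^d$ with the following property. For every $\kappa>1$ there is
$\delta>0$ such that any two smooth solutions on any strip, with gradients within
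$\delta$ of $M_0$, satisfy
\begin{equation}
\label{almost}
\sup_x\|Z(t,x)-\tilde Z(t,x)\|_*\le\kappa\sup_x\|Z(0,x)-\tilde Z(0,x)\|_* .
\end{equation}
\end{definition}

A substitution $Z\mapsto G(Z-M_0x+tF(M_0))$, with $G$ an invertible matrix, reduces
us to $M_0=0$ and $F(0)=0$.

\begin{definition}
The system is \emph{scalarizable} at $M_0$ if, after such a substitution, there are
smooth functions $\zeta_i(p)$ and $H_i(p)$ near $p=0$, with $\zeta_i(0)=e_i$, such
that \eqref{defF} holds for small $M$. Here $p_i(M)$ is the small solution of
$p=M^\top\zeta_i(p)$.
\end{definition}

Two classical results will be used.

The first belongs to the local theory of symmetric hyperbolic systems in uniformly
local Sobolev spaces \cite{Kato}, applied to the columns of $DZ$. Let $Z$ be a
smooth solution on $[0,T]$, and let $w_0$ be bounded with all its derivatives. For
small $\alpha$ there is a smooth solution $Z^\alpha$ on $[0,T]$ with datum
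$Z(0,\cdot)+\alpha w_0$. As $\alpha\to0$ we have $DZ^\alpha\to DZ$ and
$(Z^\alpha-Z)/\alpha\to w$ uniformly, where
\begin{equation}
\label{linear}
\partial_tw+\sum_{m=1}^nA_m(DZ)\,\partial_{x_m}w=0,\qquad w(0,\cdot)=w_0 .
\end{equation}
Consequently, if $\sup\|DZ-M_0\|<\delta$, then \eqref{almost} implies
\begin{equation}
\label{almostlin}
\sup_x\|w(t,x)\|_*\le\kappa\sup_x\|w_0(x)\|_* .
\end{equation}

The second is Brenner's theorem \cite{Brenner}: if the Cauchy problem for
$\partial_tw+\sum_mA_m\partial_{x_m}w=0$, with constant symmetric matrices, is well
posed in the sup norm, then the matrices commute.

\begin{lemma}
\label{lmm-commute}
Suppose that the system is almost contractive at every point of $\Omega$. Near each
$M_0$ there are smooth dual bases $l_i(M)$, $r_i(M)$ of $\RR^d$ and distinct
vectors $c_i(M)\in\RR^n$ such that
\[
A(M,\nu)\,r_i(M)=(c_i(M)\cdot\nu)\,r_i(M)\qquad\text{for all }\nu.
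\]
The bases can be scaled so that the norm attached to $M_0$ is
$\|z\|_*=\max_i|l_i(M_0)\cdot z|$.
\end{lemma}

\begin{proof}
Linearize at the affine solution with gradient $M$. Then \eqref{almostlin} holds
for all $\kappa>1$, hence for $\kappa=1$. After conjugation by $\Sigma(M)^{1/2}$,
Brenner's theorem shows that the $A_m(M)$ commute. For a suitable $\nu_0$ and $M$
near $M_0$, the matrix $A(M,\nu_0)$ has simple real eigenvalues. Its eigenvectors
can be chosen smooth, and they are common to all the $A(M,\nu)$.

We now evaluate at $M_0$. Scale $l_i$ so that
$\max_{\|z\|_*\le1}l_i\cdot z=1$. Then $\max_i|l_i\cdot z|\le\|z\|_*$. Conversely,
let $\max_i|l_i\cdot z|\le1$. Choose $z^i$ with $\|z^i\|_*\le1$ and
$l_i\cdot z^i=l_i\cdot z$. Put $w_0=\sum_i\chi_iz^i$, where the cutoffs
$0\le\chi_i\le1$ have disjoint supports and $\chi_i(-c_i)=1$. The solution of
\eqref{linear} satisfies $l_i\cdot w(t,x)=l_i\cdot w_0(x-tc_i)$, so $w(1,0)=z$.
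Hence $\|z\|_*\le1$.
\end{proof}

A second restriction comes from linearizing at an oscillating wave.

\begin{lemma}
\label{lmm-resonance}
Under the assumption of Lemma~\ref{lmm-commute},
\begin{equation}
\label{temple}
Dl_i(M)[r_j(M)\otimes\nu]\cdot r_k(M)=0
\qquad\text{for all $M$, all $\nu$ and all }j,k\ne i.
\end{equation}
\end{lemma}

\begin{proof}
The condition does not depend on the scaling of the bases. So we may suppose that
$M=0$, $F(0)=0$ and $\|z\|_*=\max_m|l_m(0)\cdot z|$. The condition is linear in
$\nu$, so we may also suppose that the numbers $\mu_m=c_m(0)\cdot\nu$ are distinct.

We consider solutions that depend only on $t$ and $y=\nu\cdot x$. Let $V(a)$ solve
$V'=r_j(V\otimes\nu)$ with $V(0)=0$. Evaluating at $V(a)\otimes\nu$, we set
\[
\lambda_m(a)=c_m\cdot\nu,\qquad\gamma_{mq}(a)=Dl_m[r_j\otimes\nu]\cdot r_q .
\]
For small $\varepsilon>0$, let $a(t,y)$ solve
\[
\partial_ta+\lambda_j(a)\partial_ya=0,\qquad
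a(0,y)=\varepsilon\sin(y/\varepsilon).
\]
The initial slope is bounded by $1$, so $a$ is smooth on an interval $[0,\tau_0]$
independent of $\varepsilon$. The matrix $V(a)\otimes\nu=O(\varepsilon)$ is the
gradient of a smooth solution $Z$ of \eqref{general}. Below, all error terms are
uniform in $\varepsilon$ and in $t\le\tau_0$. From
$a=\varepsilon\sin((y-\lambda_j(a)t)/\varepsilon)$ we get
\[
\partial_ya=\cos\frac{y-\mu_jt}{\varepsilon}+O(t).
\]

For $w=w(t,y)$, the linearized system \eqref{linear} in the variables
$s_m=l_m(DZ)\cdot w$ is
\begin{equation}
\label{diag}
(\partial_t+\lambda_m\partial_y)s_m=(\lambda_m-\lambda_j)\,\partial_ya
\sum_q\gamma_{mq}s_q .
\end{equation}
Put $\omega=\mu_i-\mu_j\ne0$ and $\beta=\omega/(\mu_i-\mu_k)$. Choose
$\varsigma=\pm1$ so that $\varsigma\,\omega\,\gamma_{ik}(0)\ge0$. We prescribe at
$t=0$
\[
s_i=\varsigma,\qquad s_k=\cos(\beta y/\varepsilon),\qquad
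s_m=0\quad\text{for }m\ne i,k.
\]

The coefficients in \eqref{diag} are bounded, so each $s_m$ changes by $O(t)$ along
its characteristics. The $m$-th characteristic through $(t,y)$ starts at
$y-\mu_mt+O(\varepsilon t)$. Therefore, along the $i$-th characteristic issuing
from $y=0$,
\[
\partial_ya=\cos\frac{\omega t}{\varepsilon}+O(t),\qquad
s_k=\cos\frac{\omega t}{\varepsilon}+O(t),\qquad s_i=\varsigma+O(t),
\]
and the other $s_m$ are $O(t)$. We integrate the $i$-th equation of \eqref{diag}
along this characteristic up to a time $\tau\le\tau_0$. Since $\cos$ has mean $0$
and $\cos^2$ has mean $1/2$, the result is
\[
\varsigma s_i=1+\tfrac12|\omega\gamma_{ik}(0)|\,\tau+O(\tau^2)+O(\varepsilon).
\]

On the other hand $\|w\|_*=(1+O(\varepsilon))\max_m|s_m|$, and \eqref{almostlin}
holds for any given $\kappa>1$ once $\varepsilon$ is small. Letting
$\varepsilon\to0$ and $\kappa\to1$, we find
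$|\omega\gamma_{ik}(0)|\,\tau=O(\tau^2)$. Letting $\tau\to0$ gives
$\gamma_{ik}(0)=0$.
\end{proof}

\begin{theorem}
\label{thm-converse}
Assume (h4). The system \eqref{general} is almost contractive at every point of
$\Omega$ if and only if it is scalarizable at every point of $\Omega$.

In this case, for each $M_0\in\Omega$ there is a norm $\|\cdot\|_*$, and for each
$\kappa>1$ there is $\delta>0$, such that the following holds. Every Lipschitz $g$
with $\|Dg-M_0\|\le\delta$ a.e.\ is the datum of a Lipschitz function on
$[0,\infty)\times\RR^n$ that solves \eqref{general} almost everywhere. After the
normalization in the proof, it is the unique scalarized solution. Any two of these
solutions satisfy \eqref{almost} for all $t\ge0$. If the matrices $\nabla^2H_i(0)$
are positive definite, the solution is given by \eqref{HL} and \eqref{fronts}.
\end{theorem}

\begin{proof}
Suppose that the system is almost contractive everywhere. Normalize so that
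$M_0=0$, $F(0)=0$ and $l_i(0)=e_i$, and scale $l_i$ so that $l_i(M)\cdot e_i=1$.
Define
\[
p_i(M)=M^\top l_i(M).
\]
Since $Dp_i(0)[N]=N^\top e_i$, the functions $(p_1,\dots,p_d)$ are coordinates near
$M=0$. We work on a neighborhood that corresponds to a product of balls.

Let $N\in\RR^{d\times n}$ satisfy $N^\top l_i(M)=0$. Then
$N=\sum_{j\ne i}r_j\otimes(N^\top l_j)$. By \eqref{temple}, $Dl_i[N]$ is a multiple
of $l_i$, and the scaling forces $Dl_i[N]=0$. By Lemma~\ref{lmm-commute}, $DF[N]$
is a combination of the $r_j$ with $j\ne i$. Hence
\[
Dp_i[N]=N^\top l_i+M^\top Dl_i[N]=0,\qquad
D(l_i\cdot F)[N]=Dl_i[N]\cdot F+l_i\cdot DF[N]=0.
\]
These $N$ form a subspace of codimension $n$, which must then be the whole kernel
of $Dp_i$. So $l_i$ and $l_i\cdot F$ do not depend on the coordinates $p_j$ with
$j\ne i$. We can write $l_i=\zeta_i(p_i)$ and $l_i\cdot F=H_i(p_i)$, and this is
\eqref{defF}.

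Conversely, suppose that the system is scalarizable at $M_0$, and make the
corresponding substitution. Then $H_i(0)=0$. Dividing $Z$ by a small $R>0$ replaces
the weights and the Hamiltonians by $\zeta_i(Rp)$ and $H_i(Rp)/R$. These satisfy
(h1) and (h2) with
\[
\theta=O(R),\qquad\theta'=O(R^2),\qquad K=O(1),\qquad L=0.
\]
If the $\nabla^2H_i(0)$ are positive definite, the new Hessians are bounded below
by a positive multiple of $R$, so (h3) holds for small $R$.

Choose $R$ so small that $(1+\theta)/(1-4\theta)\le\kappa$. Choose $\delta$ so that
gradients within $\delta$ of $M_0$ become gradients of norm at most $1/2$.
Theorems~\ref{thm-HL} and \ref{thm-WP}, for arbitrary $T$, give all the assertions
with $\|z\|_*=\|Gz\|$. Smooth solutions are scalarized solutions by
Lemma~\ref{lmm-consistent}(ii). Thus \eqref{contraction} also shows that the system
is almost contractive at $M_0$.
\end{proof}

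\begin{remark}
The class described by the theorem is large. Take any smooth $\zeta_i$ and $H_i$
with $\zeta_i(0)=e_i$, $H_i(0)=0$ and distinct vectors $\nabla H_i(0)$, and define
$F$ by \eqref{defF}. If $N^\top\zeta_i(p_i(M))=0$, then $p_i$ is constant along
$M+sN$, and so $\zeta_i\cdot DF[N]=0$. It follows that the $\zeta_i(p_i(M))$ are
left eigenvectors of every $A(M,\nu)$. At $M=0$ the eigenvalues are
$\nabla H_i(0)\cdot\nu$. Hence (h4) holds near $0$, with
$\Sigma=\sum_i\zeta_i\otimes\zeta_i$. If the direction of some $\zeta_i$ varies, as
in Example~\ref{example} with $\theta>0$, then no linear change of the unknown
decouples the system.
\end{remark}

\section{Conclusions}

In \cite{HV,V} a vector-valued problem is replaced by a set-valued one. Here the
path is followed back: $d$ set-valued value functions determine the vector solution
of a strongly coupled system, in any space dimension and after singularities have
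formed. Iterating the formula removes the convexity assumption and, for a limited
time, allows dependence on the state and on the unknown. Under (h4), the systems
\eqref{general} that can be treated in this way are exactly those for which the
contraction property of scalar equations survives at small amplitude.

Some questions are left open. Nothing is proved for weights with large variation,
and hence for a general scalarizable system with large data. We have not shown that
the solutions are limits of vanishing viscosity. For Hamiltonians that depend on
$Z$ we obtain well-posedness, but not an explicit formula of the kind found in
\cite{BJL}, whose multicriteria extension is proposed in \cite{V}.

\end{document}
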